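# The Worst-Case Value of Randomized Solutions in Metric Distributionally Robust Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who does not know the distribution of demand can lower her worst-case risk by locating facilities at random. We ask how large this gain can be when transportation costs form a metric and only demand is uncertain. We answer the question exactly for the uncapacitated problem with arbitrary setup costs, and for the problem with hard capacities, splittable demand and identical facilities. In both models, randomization saves at most two thirds of the deterministic optimum, for every ambiguity set on a bounded support and every law-invariant coherent risk measure. The constant is best possible, already for the worst-case expectation over a Wasserstein ball. The bound comes from a stronger fact: any randomized strategy can be replaced by one set of facilities that at most triples its expected setup cost and, for all demand vectors simultaneously, at most triples its expected transportation cost. In neither model can the standard continuous relaxation certify this factor. For non-identical capacitated facilities, we prove the same statement with factor 4 if either the capacities or the setup costs are equal, and with factor 18 in general.

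## 1 Introduction

In distributionally robust optimization (DRO) with discrete decisions, a lottery over actions can be strictly less risky than every single action (Delage et al. 2019). Delage and Saif (2022) call the difference between the deterministic optimum $v_d$ and the randomized optimum $v_r$ the *value of randomized solutions* (VRS). They bound it by a continuous relaxation and compute it by column generation. Their experiments show savings of up to 47% in assignment problems, but at most 1.87% in uncapacitated and 3.77% in capacitated facility location. They also give a two-node location example that saves 25%.

Is there a structural limit to what randomization can achieve in facility location? There is none in assignment. If nature may place one unit of cost on any entry of an $n\times n$ matrix, every assignment has worst-case cost 1, while a uniformly random one has worst-case expected cost $1/n$. For capacitated location the relaxation bound gives no answer, since the relaxed value can be an arbitrarily small fraction of $v_d$.

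We show that a limit exists when costs are metric and only demand is uncertain. We make three contributions.

- For the uncapacitated problem with arbitrary setup costs, the supremum of $v_d/v_r$ is exactly 3. Earlier techniques give the upper bound 4, and give 3 only for equal setup costs. We take two independent draws of the randomized strategy and show that their union can be repaired for the price of a third.
- For hard capacities and identical facilities, a class that contains the capacitated test instances of Delage and Saif (2022), the supremum is again exactly 3. No capacity is violated. The proof writes each dual solution of a transportation problem as the mean of a random Lipschitz function adapted to the randomized strategy.
- For non-identical capacitated facilities, $v_d\le 4v_r$ if either the capacities or the setup costs are equal, and $v_d\le 18v_r$ in general. We do not claim that these two constants are tight.

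Section 2 reviews earlier work, and Section 3 gives the example behind the lower bound. Section 4 states the main results, Section 5 describes the constructions, and Section 6 concludes. Proofs are in Appendix A.

**Notation.** We write $f(S)=\sum_{j\in S}f_j$, $c(z,S)=\min_{j\in S}c(z,j)$ and $a_+=\max(a,0)$. A minimum over the empty set is $+\infty$. A function $\varphi$ is $K$-Lipschitz if $|\varphi(z)-\varphi(z')|\le Kc(z,z')$ for all $z,z'$. Metrics may assign distance zero to distinct points.

## 2 Related Work

Delage and Saif (2022, Proposition 1) show that $v_r$ is at least the value of a continuous relaxation. Their Remark 2 reports a bound $v_d/v_r\le n+1$ for robust problems with linear costs in dimension $n$, due to Bertsimas, Nasrabadi and Orlin. Our bounds do not depend on the dimension.

The closest work is that of Harris et al. (2019), who study the *determinization* of a lottery over sets of $k$ uncapacitated facilities. They find a set of at most $3k$ facilities that serves every client within three times its expected distance, and they prove related lower bounds. For unequal setup costs, the filtering and clustering argument of Shmoys et al. (1997), applied to the marginals of a lottery, gives factor 4 on both the setup cost and each distance. We reduce this 4 to the optimal 3, and we extend the guarantee of Harris et al. to equal hard capacities. Our lower-bound example uses the set-system metric familiar from the $k$-supplier problem (Hochbaum and Shmoys 1986). The novelty lies in the upper bounds.

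For hard capacities, An et al. (2017) and Kao (2021) round a multicommodity flow relaxation within a constant factor. Their rounding depends on one known demand vector, a setting in which randomization has no value. We need one set of facilities that is good for every demand vector. El Housni et al. (2021) study robust location with uncertain demand, but they compare static and adaptive assignments.

Several of our steps adapt known ideas. Drawing samples and then augmenting them recalls boosted sampling (Gupta et al. 2004), although we sample decisions rather than demands. Our bundling procedure is a form of greedy capture (Chen et al. 2019), and the choice of centers in Section 5.3 follows the spirit of Harris et al. (2019). The random Lipschitz functions of Section 5.2 were inspired by Lee and Naor (2005). Lemma 1 is a metric analogue of a semi-online coloring argument of Asinowski et al. (2013).

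## 3 Illustrative Example

Take an even number $n\ge4$ of sites, each with setup cost $6/n$. Create one client for every set of $n/2$ sites. A client is at distance 1 from the sites in its set and at distance 3 from the others. These are shortest-path distances in the incidence graph, so they extend to a metric.

Each demand lies in $[0,1]$. Capacities are either infinite or all equal to the number of clients, so they never bind. Fix $\beta\in(0,1]$. The ambiguity set consists of the distributions with expected total demand at most $\beta$, which is the $\ell_1$-Wasserstein ball of radius $\beta$ around zero demand. Risk is the conditional value-at-risk (CVaR) with tail mass $\beta$, so that $\beta=1$ gives the expectation.

A deterministic solution that opens more than $n/2$ sites pays more than 3 in setup costs. Any other solution leaves some client at distance 3, and nature gives that client unit demand with probability $\beta$. Hence $v_d\ge3$.

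Now open $N$ sites drawn independently and uniformly. Every client has expected distance $1+2^{1-N}$. The CVaR of a nonnegative variable is at most its mean divided by $\beta$, so
$$v_r\le 6N/n+1+2^{1-N}.$$
With $N=\lceil\log_2n\rceil$, the right-hand side tends to 1. Randomization can therefore save a fraction of $v_d$ arbitrarily close to two thirds.

If we replace the distance 3 by $M\ge1$ and the setup cost by $2M/n$, the same argument gives
$$v_d\ge M,\qquad v_r\le 1+M(2N/n+2^{-N}).\tag{1}$$
Taking $M=n$ shows that $v_d/v_r$ is unbounded without the triangle inequality.

## 4 The Value of Randomized Facility Locations

Let $\mathcal I$ and $\mathcal J$ be finite nonempty sets of clients and sites, and let $c$ be a metric on $V=\mathcal I\cup\mathcal J$. Site $j$ has setup cost $f_j\ge0$ and capacity $u_j>0$. The capacities are either all infinite (the uncapacitated problem) or all finite. The cost of serving demand $\xi\in\mathbb R_+^{\mathcal I}$ from $S\subseteq\mathcal J$ is
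$$h(S,\xi):=\min_{\pi\ge0}\Big\{\sum_{i\in\mathcal I}\sum_{j\in S}c(i,j)\pi_{ij}\ :\ \sum_{j\in S}\pi_{ij}=\xi_i\ \ \forall i,\quad \sum_{i\in\mathcal I}\pi_{ij}\le u_j\ \ \forall j\in S\Big\},$$
with $h=+\infty$ if this problem is infeasible. Without capacities, $h(S,\xi)=\sum_i\xi_ic(i,S)$. Assignment to the nearest facility is then optimal for every $\xi$, so the model also covers assignments that are fixed before demand is observed.

Let $\mathcal D$ be a nonempty set of distributions on a bounded set $\Xi\subset\mathbb R_+^{\mathcal I}$, and let $\rho$ be a law-invariant coherent risk measure. Let $\mathcal X$ be the family of nonempty sets $S$ for which $h(S,\cdot)$ is finite on $\Xi$, and assume $\mathcal X\ne\emptyset$. The deterministic and randomized optima are
$$v_d:=\min_{S\in\mathcal X}\sup_{F\in\mathcal D}\rho_{\xi\sim F}\big(f(S)+h(S,\xi)\big),\qquad v_r:=\inf_X\sup_{F\in\mathcal D}\rho_{X,\,\xi\sim F}\big(f(X)+h(X,\xi)\big),$$
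where $X$ ranges over random elements of $\mathcal X$ that are independent of $\xi$. As in Delage and Saif (2022), $\mathrm{VRS}:=v_d-v_r$.

Our main result involves neither $\mathcal D$ nor $\rho$.

**Theorem 1.** *For every random nonempty set $X\subseteq\mathcal J$, there is a set $\hat S\subseteq\mathcal J$ such that*
$$f(\hat S)\le\gamma\,\mathbb E[f(X)]\qquad\text{and}\qquad h(\hat S,\xi)\le\gamma\,\mathbb E[h(X,\xi)]\quad\forall\xi\in\mathbb R_+^{\mathcal I},\tag{2}$$
*where*

1. *$\gamma=3$ in the uncapacitated problem, with arbitrary setup costs;*
2. *$\gamma=3$ if all capacities are equal and all setup costs are equal;*
3. *$\gamma=4$ if all capacities are equal or all setup costs are equal;*
4. *$\gamma=18$ for arbitrary capacities and setup costs.*

**Corollary 1.** *In each case of Theorem 1, $v_d\le\gamma v_r$, that is, $\mathrm{VRS}\le(1-1/\gamma)v_d$. In cases 1 and 2, the supremum of $\mathrm{VRS}/v_d$ over all instances with $v_d>0$ equals $2/3$. The supremum remains $2/3$ if $\mathcal D$ must be an $\ell_1$-Wasserstein ball on a box and $\rho$ is the expectation or a CVaR with any fixed positive tail mass.*

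The relaxation bound cannot yield this result. Let $\rho=\mathbb E$, and let $v_c$ be the value of the standard continuous relaxation, in which site $j$ is opened to an extent $x_j\in[0,1]$ at cost $f_jx_j$. In the uncapacitated model, site $j$ may then serve a fraction $x_j$ of each client. In the capacitated model, it has capacity $u_jx_j$.

**Proposition 1.** *There is a metric uncapacitated instance with $v_d>3v_c$. For every $n$, there is a metric capacitated instance with identical facilities such that $v_d=v_r=n$ and $v_c\le1$.*

The second statement is a standard integrality gap, recorded for completeness. The first explains why our uncapacitated construction uses the distribution of $X$ and not just a fractional solution.

**Remark 1.** *In the uncapacitated problem with unit transportation costs $c(i,j)^s$, $s\ge1$, the supremum of $v_d/v_r$ is exactly $3^s$. Indeed, (2) for unit demands and Jensen's inequality give $c(i,\hat S)^s\le3^s\,\mathbb E[c(i,X)^s]$, so the proof of Corollary 1 applies. The lower bound is (1) with $M=3^s$.*

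## 5 Constructing the Deterministic Solution

Fix $X$ and let $y_j:=\mathbb P(j\in X)$, so that $\mathbb E[f(X)]=\sum_jf_jy_j$.

### 5.1 Two draws and a repair for uncapacitated problems

For each client $i$, define
$$r_i:=\mathbb E[c(i,X)],\qquad N_i:=\{j\in\mathcal J: c(i,j)<r_i\}.$$
If every $N_i$ had $y$-mass at least $1/3$, standard clustering would prove Theorem 1. This mass can be arbitrarily small, which is why filtering enlarges the balls and loses a factor. We keep the balls and reweight the sites instead.

Let $S_0$ be the union of two sets in the support of $X$. Treating $S_0$ as fixed, define
$$s_j:=\mathbb P\big(c(j,X)\ge c(j,S_0)\big)>0,\qquad w_j:=\frac{y_j}{2s_j}.$$
A site thus receives a large weight when $S_0$ is unusually far from it. Call client $i$ *exposed* if $c(i,S_0)>3r_i$.

**Proposition 2.** *Every exposed client $i$ satisfies $\sum_{j\in N_i}w_j\ge1$. If $S_0$ is the union of two independent draws of $X$, then $\mathbb E[w_j]\le y_j$ for every $j$.*

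The construction is as follows.

1. Choose $S_0$ to minimize $f(S_0)+\sum_jf_jw_j$.
2. Scan the exposed clients in nondecreasing order of $r_i$. Select $i$ if $N_i$ is disjoint from the sets of all previously selected clients.
3. Form $\hat S$ by adding to $S_0$ a cheapest site of $N_i$ for each selected $i$.

### 5.2 A dual certificate for hard capacities

With finite capacities, short distances no longer suffice. The nearest facility may be full, and rerouting one client may displace many others. We therefore work in the dual. Let $\Phi$ be the set of nonnegative 1-Lipschitz functions on $V$. Then
$$h(S,\xi)=\sup_{\varphi\in\Phi}\Big\{\sum_i\xi_i\varphi(i)-\sum_{j\in S}u_j\varphi(j)\Big\}.\tag{3}$$

Given a threshold $\delta$, let $L:=\{j:y_j>\delta\}$ and $\mathcal J_0:=\{j:0<y_j\le\delta\}$. We open all of $L$, together with some sites of $\mathcal J_0$ that stand in for the others.

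**Definition 1.** *A plan splits each $y_j$, $j\in\mathcal J_0$, into finitely many pieces. A piece $e$ has a site $j_e$, a mass $m_e>0$, and possibly a backup $k_e\in\mathcal J_0$. Its length is $\ell_e:=c(j_e,k_e)$, or $+\infty$ if it has no backup. We write $R$ for the set of backups. The plan has load $\omega>0$ if*
$$\sum_{e:\,k_e=k}m_eu_{j_e}\le\omega u_k\qquad\forall k\in R.$$

Whenever $X$ contains $j\in\mathcal J_0$, *activate* one piece of $j$, choosing $e$ with probability $m_e/y_j$. Each piece $e$ is then active with probability $m_e$. For $\varphi\in\Phi$ and $K>0$, define the random function
$$G(z):=\min_{e\text{ active}}\Big\{\frac{\varphi(k_e)}{\omega}+Kc(z,j_e)\Big\},\qquad z\in V,$$
where $\varphi(k_e)$ is read as 0 if $e$ has no backup.

**Proposition 3.** *Consider a plan of load $\omega$, and let $p\ge0$ satisfy $K(1-2p)\ge1$. Suppose that for every $\varphi\in\Phi$ and $z\in V$ there is a number $t\ge0$ with*
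$$\mathbb P(G(z)<t)\le p\qquad\text{and}\qquad\mathbb E[\min(G(z),t)]\ge\varphi(z).\tag{4}$$
*Then $h(L\cup R,\xi)\le K\,\mathbb E[h(X,\xi)]$ for all $\xi\ge0$.*

Condition (4) concerns one point at a time and does not involve the demand. This is what allows a single set to serve all demand vectors.

### 5.3 Identical facilities

Set $\delta=1/3$ and start with mass $y_j$ at each $j\in\mathcal J_0$. While the total remaining mass is at least $1/3$, repeat the following round.

1. Among the closed balls that hold remaining mass at least $1/3$ and are centered at a site with positive remaining mass, choose one of smallest radius. Let $k$ be its center.
2. Remove mass exactly $1/3$ from this ball, including all remaining mass of $k$. This is possible because $y_k\le1/3$.
3. Make the removed masses into pieces with backup $k$.

The mass left at the end forms pieces without a backup.

**Proposition 4.** *If all capacities are equal, this plan has load $1/3$ and satisfies $|R|\le3\sum_{j\in\mathcal J_0}y_j$. With $\omega=p=1/3$ and $K=3$, it satisfies (4).*

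Note that $K(1-2p)=1$ here, so the requirement of Proposition 3 is met exactly at the optimal constant.

### 5.4 The case of non-identical facilities

Say that a plan has *reach* $(p,B)$ if, for all $z\in V$ and $r\ge0$, the pieces with $c(z,j_e)\le r$ and $\ell_e>Br$ have total mass less than $p$.

**Proposition 5.** *A plan of load $\omega$ and reach $(p,B)$ satisfies (4) whenever*
$$K(1-p)\ge B+\max(1,\omega K).$$

**Proposition 6.** *Let $C_0:=\sum_{j\in\mathcal J_0}f_jy_j$.*

1. *If all capacities or all setup costs are equal, and $\delta=1/4$, there is a plan of load $1/4$ and reach $(1/4,2)$ with $f(R)\le4C_0$.*
2. *If $\delta=1/18$, there is a plan of load $23/90$ and reach $(1/8,21/2)$ with $f(R)\le18C_0$.*

## 6 Conclusions and Future Directions

With metric costs and uncertain demand, the gain from randomizing facility locations is bounded independently of the size of the network, the ambiguity set and the coherent risk measure. For uncapacitated problems and for identical capacitated facilities, the worst-case gain is exactly two thirds.

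Two questions remain open. First, we do not know whether the factor 3 holds for all capacities and setup costs. The best factor lies in $[3,4]$ in case 3 of Theorem 1 and in $[3,18]$ in case 4. Second, our extremal instances are far from planar, and their clients are not candidate sites. Our results therefore do not explain the much smaller gains observed on random planar instances, and the worst case in the plane remains to be determined.

## A Proofs

### A.1 Proof of Proposition 1

Take two copies of the network of Section 3, with all distances between the copies equal to 4. The first has $n$ sites of cost $6/n$. The second has 14 sites and $m=\binom{14}{7}$ clients. Put $\eta=1/(24m)$ and $g=3\eta/(1-\eta)$. Give each of the 14 sites cost $g/8$, and add a site of cost $g$ at distance zero from each of the $m$ clients.

A scenario places demand at a single client: 1 unit in the first copy, or $1/(1-\eta)$ units in the second. Let $\mathcal D$ contain all distributions over these scenarios.

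A solution that spends less than $g$ in the second copy opens no added site and at most 7 of the 14 others. It leaves a client of that copy at distance at least 3, and so costs at least $3/(1-\eta)=3+g$. Any other solution spends at least $g$ in the second copy and, by Section 3, incurs at least 3 more in the first. Hence $v_d\ge3+g$.

In the relaxation, open the sites of the first copy to extent $2/n$, the 14 sites to extent $1/7$, and the added sites to extent $\eta$. Every scenario can then be served at cost 1. Thus $v_c\le1+12/n+7g/24$, which is less than $(3+g)/3$ for large $n$.

For the second statement, take $n$ locations at mutual distance 1. Each has a known unit demand and a site of cost 1 and capacity $n$. Every nonempty set of sites has total cost $n$, whereas $x_j=1/n$ has total cost 1. ∎

### A.2 Proof of Proposition 2

Let $i$ be exposed. Since $r_i$ is the mean of $c(i,X)$, we may define
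$$\mu:=\mathbb E[(c(i,X)-r_i)_+]=\mathbb E[(r_i-c(i,X))_+].$$
Both sets that form $S_0$ have positive probability and lie at distance more than $r_i$ from $i$, so $\mu>0$. The second expression for $\mu$ gives
$$\mu\le\sum_{j\in N_i}y_j\,(r_i-c(i,j)).\tag{5}$$

Fix $j\in N_i$. On the event $c(j,X)\ge c(j,S_0)$, which has probability $s_j$,
$$c(i,X)\ge c(j,S_0)-c(i,j)\ge c(i,S_0)-2c(i,j)>3r_i-2c(i,j).$$
The first expression for $\mu$ therefore gives $\mu\ge2s_j(r_i-c(i,j))$. Substituting into (5) and dividing by $\mu$ yields $\sum_{j\in N_i}w_j\ge1$.

For the second claim, let $T(a):=\mathbb P(c(j,X)\ge a)$. Like every survival function, it satisfies $\mathbb P\big(T(c(j,X))\le\theta\big)\le\theta$ for $\theta\in[0,1]$. If $S_0=X_1\cup X_2$ for independent draws, then
$$s_j=\max\{T(c(j,X_1)),\,T(c(j,X_2))\},$$
so $\mathbb P(s_j\le\theta)\le\theta^2$. Hence $\mathbb E[1/s_j]\le1+\int_1^\infty a^{-2}\,da=2$, and $\mathbb E[w_j]\le y_j$. ∎

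### A.3 Proof of Proposition 3

We first justify (3). For nonempty $S$, the dual of the transportation problem maximizes $\sum_i\xi_i\alpha_i-\sum_{j\in S}u_j\lambda_j$ subject to $\alpha_i-\lambda_j\le c(i,j)$ and $\lambda\ge0$. It is feasible, so its value is $h(S,\xi)$, finite or not. Every $\varphi\in\Phi$ gives a feasible dual solution. Conversely, given a feasible $(\alpha,\lambda)$, the function $\varphi(z)=\min_{j\in S}\{\lambda_j+c(z,j)\}$ belongs to $\Phi$ and does at least as well. For $S=\emptyset$, constant functions give (3).

Fix $\varphi\in\Phi$. By (4) and continuity, for each $z$ there is a deterministic $\tau(z)\in[0,t]$ such that
$$\mathbb E[\min(G(z),\tau(z))]=\varphi(z),\qquad\mathbb P(G(z)<\tau(z))\le p.$$
Set $\Psi:=\min(G,\tau)$. Then $\Psi\ge0$ and $\mathbb E[\Psi]=\varphi$. Every realization of $G$ is $K$-Lipschitz or identically $+\infty$.

We claim that $\tau$ is $K$-Lipschitz. Suppose instead that $\tau(z)-\tau(z')>Kd$, where $d=c(z,z')$.

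- If $G(z)\ge\tau(z)$, which has probability at least $1-p$, then $\Psi(z)-\Psi(z')\ge\tau(z)-\tau(z')>Kd$.
- Otherwise, $\Psi(z)-\Psi(z')\ge G(z)-G(z')\ge-Kd$.

Taking expectations gives $\varphi(z)-\varphi(z')>(1-2p)Kd\ge d$, contradicting $\varphi\in\Phi$.

Thus $\Psi/K\in\Phi$ in every realization. Applying (3) to $X$ and $\Psi/K$, we obtain
$$K\,\mathbb E[h(X,\xi)]\ge\sum_i\xi_i\varphi(i)-\mathbb E\Big[\sum_{j\in X}u_j\Psi(j)\Big].$$
Since $\Psi\ge0$, the sites of $L$ contribute at most $\sum_{j\in L}u_j\varphi(j)$ to the last expectation. If $e$ is active, then $\Psi(j_e)\le G(j_e)\le\varphi(k_e)/\omega$. The sites of $\mathcal J_0$ therefore contribute at most
$$\sum_em_eu_{j_e}\frac{\varphi(k_e)}{\omega}\le\sum_{k\in R}u_k\varphi(k).$$
As $L$ and $R$ are disjoint,
$$K\,\mathbb E[h(X,\xi)]\ge\sum_i\xi_i\varphi(i)-\sum_{j\in L\cup R}u_j\varphi(j).$$
Taking the supremum over $\varphi$ and using (3) completes the proof. ∎

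### A.4 Proof of Proposition 4

A center loses all its remaining mass, so it is never chosen again. Each backup thus receives mass exactly $1/3$, which gives the load and the bound on $|R|$.

Fix $\varphi$ and $z$, and put $a_e:=\varphi(k_e)+c(z,j_e)$. Then $G(z)=3\min_{e\text{ active}}a_e$. If the total mass of all pieces is below $1/3$, then $G(z)=+\infty$ with probability at least $2/3$, and $t=3\varphi(z)/2$ satisfies (4).

Otherwise, let $e_0$ minimize $a_e$, and write $a_0=a_{e_0}$. Let $a^*$ be the smallest number for which $Q:=\{e:a_e\le a^*\}$ has mass at least $1/3$. Since $\varphi\ge0$, the triangle inequality through $z$ gives
$$c(j_{e_0},j_e)\le a_0+a^*\qquad\forall e\in Q.$$

The mass left at the end is below $1/3$, so some round removes a piece of $Q$. Consider the first such round, and let $e\in Q$ be a piece that it removes. At its start, all of $Q$ was still present, including $e_0$. The ball of radius $a_0+a^*$ around $j_{e_0}$ was therefore a candidate. Hence $\ell_e\le a_0+a^*$, and
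$$\varphi(z)\le\varphi(k_e)+\ell_e+c(z,j_e)=a_e+\ell_e\le a_0+2a^*.$$

Take $t=3a^*$. The pieces with $a_e<a^*$ have mass below $1/3$, so $\mathbb P(G(z)<t)\le1/3$ by the union bound. Moreover, $G(z)\ge3a_0$ always. Therefore
$$\mathbb E[\min(G(z),t)]\ge\tfrac13\cdot3a_0+\tfrac23\cdot3a^*\ge\varphi(z).$$
This proves (4). ∎

### A.5 Proof of Proposition 5

Fix $\varphi$ and $z$. Let $t=\varphi(z)/(1-p)$, $r=t/K$ and $M=\max(1,\omega K)$. Consider a piece $e$, and write $d=c(z,j_e)$.

If $d>r$, its term in $G(z)$ is at least $Kd\ge t$. If $d\le r$ and $\ell_e\le Br$, then
$$\varphi(k_e)\ge\varphi(z)-d-Br\ge Mr-d\ge M(r-d)\ge\omega K(r-d),$$
so its term is again at least $Kr=t$.

The remaining pieces have mass less than $p$. Hence $\mathbb P(G(z)<t)\le p$, and $\mathbb E[\min(G(z),t)]\ge(1-p)t=\varphi(z)$. ∎

### A.6 Proof of Proposition 6

**Part 1.** While mass at least $1/4$ remains, choose a smallest closed ball, centered anywhere in $V$, that holds remaining mass at least $1/4$. Remove from it a *bundle* of mass exactly $1/4$. All pieces of a bundle will share a backup, chosen among the sites of that bundle. Leftover pieces have none.

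Any set of pieces of mass at least $1/4$ within distance $r$ of $z$ meets some bundle. The first such bundle came from a ball of radius at most $r$, so its pieces have length at most $2r$. This proves the reach. It remains to choose distinct backups.

If setup costs are equal, pick in each round a site of largest capacity among those in the ball with positive remaining mass. Include all its remaining mass in the bundle, and make it the backup. The backups are distinct, the load is $1/4$, and $|R|\le4\sum_{j\in\mathcal J_0}y_j$.

If capacities are equal, give each bundle–site pair four times the mass that the site contributes to the bundle. These weights sum to 1 at each bundle and to at most $4y_j\le1$ at site $j$. They form a fractional matching of cost at most $4C_0$. By integrality of the bipartite matching polytope, the bundles can be matched to distinct sites of their own at no greater cost. The load is again $1/4$.

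**Part 2.** We need the following lemma, in which $\Lambda:=17/4$. Note that $(\Lambda-1)^2\ge2(\Lambda+1)$.

**Lemma 1.** *For every $p>0$, there is $R_1\subseteq\mathcal J_0$ with $f(R_1)\le C_0/p$ and the following property. Whenever*
$$Q(z,r,\sigma):=\{j\in\mathcal J_0:\ c(z,j)\le r,\ u_j\ge\sigma\}$$
*has $y$-mass at least $p$, some $k\in R_1$ satisfies $u_k\ge\sigma$ and $c(z,k)\le\Lambda r$.*

*Proof.* It suffices to treat the finitely many $r$ that are distances and $\sigma$ that are capacities. We maintain a list of subsets of $\mathcal J_0$ with positive weights summing to 1. The total weight of the sets containing $j$, called its *usage*, will never exceed $y_j/p$. Initially the list contains only the empty set.

Process the values of $\sigma$ in decreasing order. In phase $\sigma$, a *violation* is a triple $(z,r,A)$ such that $A$ is on the list, $Q:=Q(z,r,\sigma)$ has mass at least $p$, and $c(z,A)>\Lambda r$. While violations exist, choose one with smallest $r$, and choose $j\in Q$ whose usage is below $y_j/p$. Add $j$ to $A$. If this would exceed the bound on the usage of $j$, first split $A$ into two copies and add $j$ to one of them, weighted so that the bound is met exactly.

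To see that $j$ exists, we show that every listed set contains at most one site of $Q$. Suppose that one contains $a,b\in Q$, where $b$ was added later, in response to a violation with center $z'$ and radius $r'$. Then $c(z',b)\le r'$ and $c(z',a)>\Lambda r'$, so
$$(\Lambda-1)r'<c(a,b)\le2r.$$
In particular, $r'<r$. The set $Q(z',r',\sigma)$ still has mass at least $p$, so the minimality of $r$ gives $c(z',A)\le\Lambda r'$. Passing through $b$ and $z'$,
$$c(z,A)\le r+(\Lambda+1)r'<r+\frac{2(\Lambda+1)}{\Lambda-1}\,r\le\Lambda r,$$
a contradiction.

Since $A$ itself misses $Q$, the total usage of $Q$ is less than $1\le\sum_{j\in Q}y_j/p$. A suitable $j$ therefore exists.

Each split exhausts a site permanently, and every other step enlarges a set, so the procedure terminates. At the end of phase $\sigma$ there is no violation, and all sites added so far have capacity at least $\sigma$. Every final set thus has the required property. Their weighted average cost is at most $C_0/p$, and we take the cheapest. ∎

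Apply Lemma 1 with $p=1/8$, and let $q=1/10$. Each site of $R_1$ forms one piece and is its own backup. For every other $j\in\mathcal J_0$, define its *leader* to be a nearest $k\in R_1$ with $u_k\ge u_j$. A site without a leader forms one piece without a backup.

For $k\in R_1$ and $s=0,1,\dots$, form a queue of the sites with leader $k$ and capacity in $(2^{-s-1}u_k,\,2^{-s}u_k]$, ordered by nondecreasing distance to $k$. Represent them by consecutive half-open intervals of lengths $y_j$, starting at 0. For an offset $\theta\in[0,q)$, mark the points $\theta,\theta+q,\theta+2q,\dots$, and cut the intervals into pieces at these marks.

Pieces before the first mark have backup $k$. Every other piece is backed by the site whose interval contains the last mark at or before the start of that piece. Let $R_2$ be the set of sites whose intervals contain a mark, so that $R=R_1\cup R_2$.

*Cost.* Since $y_j\le q$, a uniformly random $\theta$ puts a queued site $j$ in $R_2$ with probability $y_j/q$. Some $\theta$ therefore gives $f(R)\le8C_0+10C_0$.

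*Load.* A site of $R_2$ backs mass at most $q$, from sites with at most twice its capacity, so its load is at most $2q$. A site $k\in R_1$ backs its own mass and mass at most $q$ from each of its queues. Its load is at most $\delta+q\sum_{s\ge0}2^{-s}=23/90$.

*Reach.* The backup of a queued piece is no farther from the leader than the piece's own site. The length of the piece is thus at most twice the distance from its site to the leader.

Suppose that the pieces within distance $r$ of $z$ with length above $21r/2$ have mass at least $p$. Let $j$ have the smallest capacity among their sites. Then $Q(z,r,u_j)$ has mass at least $p$. By Lemma 1, some $k\in R_1$ has $u_k\ge u_j$ and $c(j,k)\le(\Lambda+1)r$. All pieces of $j$ therefore have length at most $2(\Lambda+1)r=21r/2$, a contradiction. ∎

### A.7 Proof of Theorem 1

**Case 1.** Use the construction of Section 5.1. For two independent draws, $\mathbb E[f(S_0)]\le2\,\mathbb E[f(X)]$. By Proposition 2, the minimizing $S_0$ therefore satisfies
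$$f(S_0)+\sum_jf_jw_j\le3\,\mathbb E[f(X)].$$
The selected sets $N_i$ are disjoint and each has $w$-mass at least 1. Their cheapest sites thus cost at most $\sum_jf_jw_j$ in total, which proves the bound on $f(\hat S)$.

A client that is not exposed lies within $3r_i$ of $S_0$. If $i$ is exposed, then $N_i$ meets $N_{i'}$ for some selected $i'$ with $r_{i'}\le r_i$, possibly $i'=i$. Hence $c(i,\hat S)\le r_i+2r_{i'}\le3r_i$. Multiplying by $\xi_i$ and summing over the clients gives (2).

**Cases 2–4.** Take $\delta=1/\gamma$, $K=\gamma$ and $\hat S=L\cup R$. Since $f(L)\le\gamma\sum_{j\in L}f_jy_j$, the bound on $f(\hat S)$ follows from Propositions 4 and 6.

The bound on $h$ follows from Proposition 3, since $K(1-2p)\ge1$ in each case. In case 2, condition (4) is given by Proposition 4. In cases 3 and 4, it follows from Propositions 5 and 6, because
$$4\cdot\tfrac34=2+1\qquad\text{and}\qquad18\cdot\tfrac78=15.75\ge\tfrac{21}2+18\cdot\tfrac{23}{90}=15.1.$$
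This completes the proof. ∎

### A.8 Proof of Corollary 1

Let $X$ be a random element of $\mathcal X$. Write $H(S,\xi)=f(S)+h(S,\xi)$ and $\bar H(\xi)=\mathbb E_X[H(X,\xi)]$. Theorem 1 gives a set $\hat S$ with $H(\hat S,\cdot)\le\gamma\bar H$. Applying (2) to a small nonzero demand shows that $\hat S$ is nonempty, so $\hat S\in\mathcal X$.

We use the standard inequality $\rho(\bar H(\xi))\le\rho(H(X,\xi))$, whose proof here is short. Write $X=S(U)$, where $S(\cdot)$ is a step function and $U$ is uniform on $[0,1)$ and independent of $\xi$. The variables
$$H\big(S(U+l/N\bmod1),\,\xi\big),\qquad l=1,\dots,N,$$
all have the law of $H(X,\xi)$. By convexity and law invariance, their average has risk at most $\rho(H(X,\xi))$. Since $H$ is bounded on $\mathcal X\times\Xi$, this average converges uniformly to $\bar H(\xi)$. The inequality follows because $\rho$ is continuous in the supremum norm.

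By monotonicity and positive homogeneity, for every $F\in\mathcal D$,
$$\rho(H(\hat S,\xi))\le\gamma\rho(\bar H(\xi))\le\gamma\rho(H(X,\xi)).$$
Taking the supremum over $F$ and then the infimum over $X$ gives $v_d\le\gamma v_r$.

The example of Section 3 belongs to case 1 or case 2, depending on the choice of capacities. It has $v_d\ge3$ and $v_r\le1+o(1)$, which proves sharpness. ∎
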